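# The Cost of a First Guess: A Sharp Computational Threshold for Online Learning with Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner whose old predictions can return as training labels is bound by the first hypothesis it publishes. Dmitriev, Franck, Heinzler and Sanyal showed that the optimal mistake bound in this *replay setting* is governed by the Extended Threshold dimension $\mathrm{ExThD}(\mathcal H)$. We determine how far their guarantee can be made efficient.

For every $\varepsilon>0$ we construct explicit classes, with polynomial-size circuits and polynomial dimension, on which every deterministic polynomial-time learner makes more than $(2-\varepsilon)\,\mathrm{ExThD}(\mathcal H)$ mistakes. The bound holds for improper learners and needs no complexity assumption. The factor 2 is a sharp threshold: it can be attained in polynomial space. Attaining it in polynomial time, or attaining any polynomial mistake bound, is possible if and only if $\mathsf P=\mathsf{PSPACE}$.

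The same threshold governs the dimension itself. For circuits, approximating it is $\mathsf{NEXP}$-complete below factor 2 and $\mathsf{PSPACE}$-complete from factor 2 on. For explicit tables, the two regimes are $\Sigma_2^p$-complete and $\mathsf{coNP}$-complete.

## 1 Introduction

A deployed model labels data, and some of that data is later used to train its successors. Dmitriev, Franck, Heinzler and Sanyal [DFHS26] model this loop by letting the adversary in online learning replace a true label with the prediction of any earlier hypothesis. Their optimal learner has two stages. It first chooses a default labelling $f$ of the domain. It then runs the closure algorithm, which leaves the default only where the evidence is conclusive. The best choice of $f$ gives at most $\mathrm{ExThD}(\mathcal H)$ mistakes.

They observe that choosing $f$ may take exponential time. Manurangsi [Man26] subsequently proved that computing $\mathrm{ExThD}$ from a table is both $\mathsf{NP}$-hard and $\mathsf{coNP}$-hard. This leaves the exact complexity open. It also does not settle what efficient *learners* can do, because a learner need not know its own mistake bound.

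We answer both questions. Our main result is an unconditional lower bound: on an explicit family of classes, no efficient deterministic learner comes within a factor $2-\varepsilon$ of the optimum. We also reach factor 2 in polynomial space, so a stronger lower bound would separate $\mathsf P$ from $\mathsf{PSPACE}$. Conversely, that separation rules out every polynomial mistake bound.

The classical mistake bound model behaves differently. For a class given by a circuit, Littlestone's optimal algorithm [Lit88] runs in polynomial space. Moreover, $\mathsf P=\mathsf{NP}$ already gives an efficient learner with polynomially many mistakes, by halving with approximate counting [Sto83].

**Paper Outline:** Table 1 collects the results. Section 2 sets up the problem and treats a simple class. Section 3 gives the general construction, the lower bounds and the algorithm. Section 4 lists open questions. Complete proofs are in the appendices.

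### 1.1 Related Work

**The Complexity of Dimensions.** The closest work is [Man26]. It places the exact table problem in the second level of the polynomial hierarchy, proves the hardness results above, and proves inapproximability under Gap-ETH. Theorem 5 establishes completeness for that level. For circuits, the VC dimension is $\Sigma_3^p$-complete [Sch99] and the Littlestone dimension is $\mathsf{PSPACE}$-complete [Sch00]. Mossel and Umans [MU02] found a threshold at factor 2 for the VC dimension, between $\Sigma_3^p$ and $\mathsf{AM}$.

**Promise Constraint Satisfaction.** Our constant 2 has the same origin as the threshold of Austrin, Guruswami and Håstad [AGH17]. Satisfying a formula is easy if some assignment satisfies half the literals of every clause, and hard under a slightly weaker promise. Lemma 3 uses the bounded-essential-arity method of that area, and follows Barto and Kozik [BK22] in avoiding the PCP theorem.

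**Other Tools.** Algorithm 1 is a parallel boosting update in the style of [CSS02]. Simulating such updates in polynomial space is an idea familiar from [JJUW11]. The lower bounds use Li's two-source extractor [Li23], Selman's selector argument [Sel79], and the arithmetisation behind $\mathsf{IP}=\mathsf{PSPACE}$ [LFKN92, Sha92, She92].

## 2 Technical Introduction via Singletons

| Input | Task | $1\le c<2$ | $c\ge2$ |
|---|---|---|---|
| Circuit | Polynomial-time learner with $ck$ mistakes | Impossible (Thm 2) | Iff $\mathsf P=\mathsf{PSPACE}$ (Thm 4) |
| Circuit | $\mathrm{Gap}_c$ | $\mathsf{NEXP}$-complete (Thm 2) | $\mathsf{PSPACE}$-complete (Thm 4) |
| Table | Polynomial-time learner with $ck$ mistakes | Iff $\mathsf P=\mathsf{NP}$ (Thm 5) | Iff $\mathsf P=\mathsf{NP}$ (Thm 5) |
| Table | $\mathrm{Gap}_c$ | $\Sigma_2^p$-complete (Thm 5) | $\mathsf{coNP}$-complete (Thm 5) |

*Table 1. The factor $c$ is a constant. Learners are promised that $\mathrm{ExThD}(\mathcal H)\le k$.*

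**Notation.** The domain $\mathcal X$ is finite, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and $[n]=\{1,\dots,n\}$. Let $\mathcal H^f=\{h\oplus f:h\in\mathcal H\}$, and let a bar denote closure under nonempty intersections. The Threshold dimension $\mathrm{ThD}$ of a class is the largest $L$ for which it has members $h_0,\dots,h_L$ and points $x_1,\dots,x_L$ with $h_i(x_j)=\mathbb I\{j\le i\}$. Then
$$\mathrm{ExThD}(\mathcal H)=\min_f\mathrm{ThD}\big(\overline{\mathcal H^f}\big).$$

### 2.1 Problem Setting

**Definition 1 (Replay setting [DFHS26]).** In round $t$ the learner publishes $\hat h_t\in\{0,1\}^{\mathcal X}$ and an adaptive adversary shows $(x_t,y_t)$. A label equal to $\hat h_i(x_t)$ for some $i<t$ is always permitted. All other labels must agree with one target $f^*\in\mathcal H$, which the adversary names at the end. Round $t$ is a *mistake* if $\hat h_t(x_t)\ne y_t=f^*(x_t)$.

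Mistake bounds are worst-case over adversaries and horizons. Throughout, learners are deterministic and may be improper.

**Definition 2 (Instances).** A class is given either by its table of values or by a circuit $C$, in which case $\mathcal H=\{C(i,\cdot)\}_i$. An *instance* is such a description together with an integer $k\ge1$ in unary. Its total length is $s$. It is *valid* if $\mathrm{ExThD}(\mathcal H)\le k$.

A learner is a Turing machine that maps the instance, the history and a point $x$ to $\hat h_t(x)$. The problem $\mathrm{Gap}_c$ is to accept valid instances and reject those with $\mathrm{ExThD}(\mathcal H)>ck$.

When we run a time-bounded learner on a possibly invalid instance, we stop it at its time bound and use output 0 by default.

**Definition 3 (Eluder sequence; see [LKFS22, Han24]).** A sequence $(x_1,y_1),\dots,(x_L,y_L)$ is an *eluder sequence* if there are witnesses $g_1,\dots,g_{L+1}\in\mathcal H$ with
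$$g_i(x_j)=y_j\quad(j<i),\qquad g_i(x_i)\ne y_i\quad(i\le L).$$
It *opposes* $f$ if $y_i\ne f(x_i)$ for all $i$. Let $D(f)$ be the greatest length of an eluder sequence opposing $f$.

The points of an eluder sequence are distinct, as are its witnesses. Every subsequence is again an eluder sequence.

**Lemma 1 (The first hypothesis).** *For every $f$:*

*(a) $D(f)=\mathrm{ThD}(\overline{\mathcal H^f})$, and hence $\mathrm{ExThD}(\mathcal H)=\min_fD(f)$.*

*(b) The closure algorithm with default $f$ makes at most $D(f)$ mistakes.*

*(c) If $\hat h_1=f$ and $L\le D(f)$, an adversary can force $L$ mistakes within $3L$ rounds.*

Part (a) is [Man26, Lemma 1]. Parts (b) and (c) are the arguments of [DFHS26] with the constant made exact. Appendix A repeats the short proofs.

### 2.2 Learning Singletons and Reverse Singletons

Singletons call for the default 0, and their complements call for the default 1. This conflict is used in [DFHS26] to build a class of large dimension. It also gives a first computational lower bound.

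**Theorem 1.** *If a polynomial-time learner makes $s^{O(1)}$ mistakes on all valid circuit instances with $k=2$, then $\mathsf P=\mathsf{NP}$.*

*Proof sketch (full proof in Appendix A).* Include the singletons if one formula is satisfiable, and the reverse singletons if another is. When exactly one is satisfiable, the first hypothesis must reveal which. This suffices to decide SAT. ∎

## 3 Bounds for General Classes

### 3.1 Rule Systems

To go further, we must impose many conditions on $f$ without creating unintended eluder sequences. We first describe the conditions abstractly.

**Definition 4 (Rule system).** A *rule system* has a finite set $V$ of variables, a positive integer weight $\omega(v,b)$ for each *literal* $(v,b)\in V\times\{0,1\}$, and a set of rules. A *rule* $\rho$ is a partial assignment to $V$ with a distinguished *head* in its domain. An assignment $F:V\to\{0,1\}$ *violates* $(v,b)$ if $F(v)\ne b$.

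An *attack* on $F$ consists of distinct variables $v_1,\dots,v_r$ and rules $\rho_1,\dots,\rho_r$ such that $\rho_i$ has head $v_i$ and
$$\rho_i(v_j)=1-F(v_j)\qquad\text{for all }j\le i.$$
Its value is $\sum_i\omega(v_i,1-F(v_i))$. Let $\mathrm{val}(F)$ be the greatest value of an attack.

A *clause* is a set of literals on distinct variables. It contributes one rule for each choice of head. If all rules come from clauses, then $\mathrm{val}(F)$ is the greatest total weight that $F$ violates in one clause.

**Lemma 2 (Embedding).** *Let $B\ge2$ bound the weights of a rule system and the bit lengths of the names of its variables and rules. There are an integer $m$ with $B\le m\le B^{O(1)}$ and a class $\mathcal H$, whose domain has one block of size $B^{O(1)}$ per variable, such that:*

*(a) Every $f$ determines an assignment $F_f$ with $D(f)\ge m\cdot\mathrm{val}(F_f)$. The bit $F_f(v)$ is computable in time $B^{O(1)}$ from the values of $f$ on block $v$.*

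*(b) If $F$ violates at most $B$ literals of each rule, then $\mathrm{ExThD}(\mathcal H)\le m(\mathrm{val}(F)+1)$.*

*If names can be recognised, and heads, weights and values $\rho(v)$ computed, in polynomial time, then a circuit for $\mathcal H$ can be built in polynomial time. If the system is listed explicitly, a table can be built in time polynomial in its size and $B$.*

*Proof sketch (full proof in Appendix B.1).* Each block is the edge set of a complete graph. However $f$ colours it, one colour contains a spanning tree, which supplies a full-length eluder sequence. Thus $f$ gains nothing by mixing colours. Outside the domain of a rule, hypotheses follow a two-source extractor, which limits accidental agreements. ∎

### 3.2 An Unconditional Lower Bound

**Theorem 2 (Below factor two).** *For every $\varepsilon\in(0,1]$, a polynomial-time algorithm maps $1^n$ to a valid circuit instance $(\mathcal H_n,k_n)$, with $k_n\ge n$, that has the following property. Every learner that computes its first prediction in time $2^n$ can be forced, for all sufficiently large $n$, to make more than*
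$$(2-\varepsilon)k_n\ \ge\ (2-\varepsilon)\,\mathrm{ExThD}(\mathcal H_n)$$
*mistakes within $6k_n$ rounds. Furthermore, $\mathrm{Gap}_c$ for circuits is $\mathsf{NEXP}$-complete for every $1\le c<2$.*

One family therefore defeats all polynomial-time learners, whatever their exponent and even if they are designed for that family.

*Proof sketch (full proof in Appendix B.2).* The variables are local predicates about an exponentially long computation. Each clause has $2q$ literals, of which the true computation violates at most $q+1$. We show that any assignment satisfying even one literal per clause reports the computation's output correctly. Diagonalisation then applies to the first hypothesis. ∎

### 3.3 Reaching Factor Two

For an eluder sequence $E=((x_i,y_i))_i$, define $\chi_E\in\{-1,0,1\}^{\mathcal X}$ to be $2y_i-1$ at $x_i$ and zero elsewhere.

**Algorithm 1 (Choosing the default).**

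1. Set $K=2k+1$, $\beta=1+1/(2K^2)$, $R=8K^3\lceil\log_2(2|\mathcal X|)\rceil$ and $z_0=0$. Let $\mathcal E$ be the set of eluder sequences of length $K$.
2. For $r=0,\dots,R-1$, set
$$G_r=\sum_{E\in\mathcal E}\beta^{-\langle\chi_E,z_r\rangle}\chi_E,\qquad z_{r+1}=z_r+\mathrm{sign}(G_r),$$
taking signs coordinatewise.
3. Return $f(x)=\mathbb I\{z_R(x)>0\}$.

**Theorem 3 (Factor two).** *On a valid instance, Algorithm 1 returns $f$ with $D(f)\le2k$. Each value $f(x)$ is computable in space $s^{O(1)}$. Hence a polynomial-space learner makes at most $2k$ mistakes.*

The proof is in Appendix B.3. The next theorem shows that polynomial space is the right complexity even for much weaker guarantees.

**Theorem 4 (From factor two on).** *The following are equivalent:*

1. $\mathsf P=\mathsf{PSPACE}$.
2. *Some polynomial-time learner makes at most $2k$ mistakes on all valid circuit instances.*
3. *Some polynomial-time learner makes $s^{O(1)}$ mistakes on all valid circuit instances.*

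*Furthermore, $\mathrm{Gap}_c$ for circuits is $\mathsf{PSPACE}$-complete for every $c\ge2$.*

*Proof sketch (full proof in Appendix B.4).* A variable contains one claim for each level of an interactive proof of a quantified formula. Clauses asking for label 0 check the odd levels, and clauses asking for label 1 check the even levels. If the formula is false, the parity of the first false claim is a good default. If it is true, honest clauses of both kinds cover the same variables, so every default violates half of some exponentially large clause. ∎

### 3.4 Note on Explicit Tables

**Theorem 5 (Tables).** *For tables, $\mathrm{Gap}_c$ is $\Sigma_2^p$-complete if $1\le c<2$ and $\mathsf{coNP}$-complete if $c\ge2$. For every $c\ge1$, a polynomial-time learner with at most $ck$ mistakes on all valid table instances exists if and only if $\mathsf P=\mathsf{NP}$.*

In particular, the problem "is $\mathrm{ExThD}(\mathcal H)\ge k$?" studied in [Man26] is $\Pi_2^p$-complete. The proof is in Appendix B.5.

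## 4 Discussion and Open Problems

All our lower bounds concern a computation that the learner performs before seeing any label. A classical learner can abandon a poor initial guess. Under replay, the guess stays available to the adversary, and choosing it well is as hard as the computations encoded above.

**Open questions.** Our learners are deterministic and uniform; we prove no unconditional bound for randomised or non-uniform ones. For tables, Theorem 5 excludes constant ratios unless $\mathsf P=\mathsf{NP}$, but the best ratio as a function of the table size remains open. It is also open whether the threshold at 2 persists for classes of bounded VC dimension.

## A Appendix: The First Hypothesis and Singletons

**Proof of Lemma 1.** (a) Given an eluder sequence opposing $f$, the sets $h_i=\bigcap_{j>i}(g_j\oplus f)$ satisfy $h_i(x_j)=\mathbb I\{j\le i\}$. Conversely, suppose such sets $h_i$ lie in $\overline{\mathcal H^f}$. One of the sets intersected to form $h_{i-1}$ omits $x_i$, and it contains all earlier points. This gives $g_i\oplus f$. Any set used to form $h_L$ gives $g_{L+1}\oplus f$.

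(b) The closure algorithm stores the set $S$ of points where it predicted $f(x)$ and was shown $1-f(x)$. It predicts $1-f(x)$ exactly when every $h\in\mathcal H$ that differs from $f$ throughout $S$ also differs from $f$ at $x$. Such predictions persist as $S$ grows. Hence stored labels are never replays, and every prediction $1-f(x)$ is correct. The mistakes are therefore exactly the stored examples. By the prediction rule, they form an eluder sequence opposing $f$, with the target as last witness.

(c) Fix an opposing sequence of length $L$. Show $(x_i,y_i)$ in round $i$ as long as $\hat h_i(x_i)=f(x_i)$. If this lasts $L$ rounds, choose the target $g_{L+1}$.

Otherwise let $i\ge2$ be the first round with $\hat h_i(x_i)=y_i$, and replay $(x_i,f(x_i))$ in that round. From then on, both labels of $x_i$ can be replayed. For $2L$ further rounds, show $x_i$ with the label opposite to the prediction. Both $g_i$ and $g_{i+1}$ are permitted targets, and they differ at $x_i$. One of them makes at least $L$ of these rounds mistakes. ∎

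**Proof of Theorem 1.** Let $\varphi_0,\varphi_1$ be formulas of length at most $n$, and let $\mathcal X=\{0,1\}^n$. The class contains both constant functions. For each satisfiable $\varphi_b$, it also contains all functions equal to $b$ except at one point. A polynomial-size circuit describes this class: the index $(b,w,x')$ names the function
$$x\mapsto b\oplus\mathbb I\{w\text{ satisfies }\varphi_b\text{ and }x=x'\}.$$

Suppose that only $\varphi_b$ is satisfiable. For $f\equiv b$, the class $\mathcal H^f$ consists of $\emptyset$, the singletons and $\mathcal X$. So the instance is valid with $k=2$.

Any sequence of distinct points labelled $b$ is an eluder sequence. If the learner's mistake bound is $p=n^{O(1)}$, Lemma 1(c) shows that $\hat h_1$ differs from $b$ on at most $p$ points. For large $n$, its majority value on $2p+1$ fixed points is therefore $b$.

We thus have a polynomial-time *selector*: given two formulas, at least one satisfiable, it picks a satisfiable one. To decide a formula, repeatedly select between its two restrictions on the next variable, and test the final assignment [Sel79]. ∎

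## B Appendix: General Setting

### B.1 Rule Systems

We use the following case of [Li23, Theorem 1.6]. There are a constant $c_0$ and a polynomial-time function $\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$ such that, on every rectangle whose sides have size at least $\theta=\ell^{c_0}$, each value occurs on at least a quarter of the entries.

**Proof of Lemma 2.** Let $m=B^{c_1}$, for a constant $c_1$ chosen below. Block $v$ consists of the pairs $(v,e)$, where $e$ is an edge of the complete graph on $\{0,\dots,mB\}$. For a rule $\rho$ with head $v_\rho$, and for $a\in\{\bot\}\cup[m\,\omega(v_\rho,\rho(v_\rho))]$, define
$$h_{\rho,a}(v,e)=\begin{cases}\rho(v)\oplus\mathbb I\{v=v_\rho\text{ and }a\in e\},&v\in\mathrm{dom}\,\rho,\\ \mathrm{Ext}\big((\rho,a),(v,e)\big),&\text{otherwise.}\end{cases}$$
The symbol $\bot$ lies on no edge. Names are encoded injectively with $\ell=O(B+\log m)$ bits. Choose $c_1$ large enough that
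$$9\theta(\theta+5B+5)\le m.\tag{1}$$

The efficiency claims follow from the formula. In a circuit, a string that names nothing is treated as a copy of a fixed hypothesis or point. If no rule is readily available for this purpose, add a fresh variable with a one-literal clause, which $F$ can satisfy. Copies affect neither claim, since an eluder sequence cannot contain two copies of a point.

*Part (a).* The complement of a disconnected graph is connected. So for some colour $F_f(v)$, the edges $e$ with $f(v,e)=F_f(v)$ contain a spanning tree. Break ties in favour of 0, and root the tree at vertex 0.

Take an attack $(v_i,\rho_i)_{i\le r}$ on $F_f$. Visit its blocks in order. In block $v_i$, list the parent edges of the vertices $a\in[m\,\omega(v_i,1-F_f(v_i))]$ in order of nondecreasing depth. Label these edges $1-F_f(v_i)$.

A vertex $a$ lies on its own parent edge and on no earlier listed edge of the block. Hence $h_{\rho_i,a}$ agrees with all earlier labels, including those of earlier blocks, and disagrees with the current one. The hypothesis $h_{\rho_r,\bot}$ agrees with all labels. We obtain an eluder sequence opposing $f$ whose length is $m$ times the value of the attack.

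*Part (b).* Put $f(v,e)=F(v)$. Take an eluder sequence opposing $f$, with points $x_i$ and witnesses $g_i$, and fix a name for each witness. Let $u=\theta+5(B+1)$.

*The sequence meets fewer than $3u$ blocks.* Otherwise, keep only the first step in each of the first $3u$ blocks met. Among the first $2u$ retained points, some $u$ have the same value $b$ under $f$. The last $u$ retained witnesses equal $1-b$ on all these points.

Consider one such witness, with rule $\rho$. If one of the $u$ points lies in a block $v\in\mathrm{dom}\,\rho$, then $v$ is the head or $\rho(v)\ne F(v)$. This accounts for at most $B+1$ points. So $\mathrm{Ext}$ equals $1-b$ on at least four fifths of a $u\times u$ rectangle, a contradiction.

*Exceptional steps.* A block is *full at step $i$* if it contains at least $\theta$ of $x_1,\dots,x_{i-1}$. Discard step $i$ in either of two cases.

- The block of $x_i$ is not full. This happens at most $\theta$ times per block.
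- Some full block lies outside the domain of the rule of $g_i$. Each block causes fewer than $\theta$ such steps, because their witnesses and its first $\theta$ points span a rectangle on which $\mathrm{Ext}$ is constant.

Consider a remaining step, with $x_i=(v,e)$ and $g_i=h_{\rho,a}$. We have $v\in\mathrm{dom}\,\rho$, and $g_i$ is not constant on block $v$. Hence $v$ is the head and $a\ne\bot$.

If $\rho(v)=F(v)$, then $a$ lies on all earlier edges of this block but not on $e$. There are at least two earlier edges, so $a$ is their only common vertex, and after this step they have none. This case therefore occurs at most once per block. Discard it too. By (1), at most $3u(2\theta+1)\le m$ steps have been discarded.

*Surviving steps.* Here $\rho(v)=1-F(v)$, and $a$ lies on $e$ but on no earlier edge of the block. The surviving steps in block $v$ thus use distinct values of $a$, so there are at most $m\,\omega(v,1-F(v))$ of them.

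Take the first surviving step of each block that has one, in time order. At each such step, the previously chosen blocks are full. They therefore lie in the domain of the current rule, and they are not its head. The rule must then assign each such block $v'$ the value $1-F(v')$. So the chosen steps form an attack, and at most $m\cdot\mathrm{val}(F)$ steps survive. ∎

### B.2 The Lower Bound Below Two

Fix constants $q\ge2$ and $d\ge1$, and a finite set $Z$ of *cells*. A *window* is a set of at most $dq$ cells. A *predicate* is a Boolean function of $\sigma\in\{0,1\}^Z$ that depends only on a window. We name it by its essential cells and its truth table. For an assignment $\alpha$ to a window $W$, let $[\alpha]$ be the predicate $\mathbb I\{\sigma|_W=\alpha\}$.

The *predicate system* has $4q-1$ variables for each predicate, called its copies. A list of $2q$ pairs $(P,b)$ gives one clause for every way of replacing the predicates in the list by distinct copies of them. We include two kinds of lists.

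- **(L1)** For each bit $b$, the list repeating $(\text{constant }b,\ b)$ exactly $2q$ times.
- **(L2)** Every list $(P_1,0),(P_1',1),\dots,(P_q,0),(P_q',1)$ whose predicates depend only on one window $W$, where $P_j\oplus P_j'=[\alpha_j]$ for distinct $\alpha_1,\dots,\alpha_q\in\{0,1\}^W$.

For $\sigma\in\{0,1\}^Z$, let $F_\sigma$ give every copy of $P$ the value $P(\sigma)$. It violates nothing in (L1). In (L2), it violates exactly one literal of pair $j$ unless $\sigma|_W=\alpha_j$, which holds for at most one $j$. Thus
$$F_\sigma\text{ violates at most }q+1\text{ literals of each clause.}\tag{2}$$

Given any $F$, let $\Phi(P)$ be its majority value on the copies of $P$. Call $\alpha\in\{0,1\}^W$ *pivotal* if there are predicates $P,P'$ depending only on $W$ with
$$P\oplus P'=[\alpha],\qquad\Phi(P)=1,\qquad\Phi(P')=0.$$

**Lemma 3 (Decoding).** *Suppose $F$ satisfies at least one literal of every clause. For each cell $z$ there is $\sigma\in\{0,1\}^Z$ such that $\sigma(z)=\Phi([z\mapsto1])$, and every set of at most $d$ cells lies in a window $W$ with $\sigma|_W$ pivotal.*

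*Proof.* Each majority value is held by at least $2q$ copies. So $\Phi$ cannot violate every entry of a list. By (L1), it is correct on constants. By (L2), every window has fewer than $q$ pivotal assignments.

If $W\subseteq W'$ are windows, each pivotal $\alpha$ on $W$ has a pivotal extension to $W'$. Indeed, pass from $P$ to $P'$ by flipping the truth table on one extension of $\alpha$ at a time. The value of $\Phi$ changes at some step.

The assignment $z\mapsto\Phi([z\mapsto1])$ is pivotal on $\{z\}$. To see this, compare $[z\mapsto1]$ with the constant predicate on which $\Phi$ takes the opposite value.

Start with $W=\{z\}$. While some set $C$ of at most $d$ cells gives $W\cup C$ more pivotal assignments than $W$, add $C$ to $W$. This happens at most $q-2$ times. Hence every set $W\cup C$ considered has at most $1+d(q-1)$ cells and is a window.

At the end, each pivotal assignment on $W$ has exactly one pivotal extension to each $W\cup C$: it has at least one, and the count does not increase. Choose a pivotal $\alpha$ on $W$ with the required value at $z$, and call its extensions $\alpha_C$. Define $\sigma(z')=\alpha_{\{z'\}}(z')$.

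For $z'\in C$, the assignment $\alpha_{\{z'\}}$ has a pivotal extension to $W\cup C$. This extends $\alpha$, so it is $\alpha_C$. Therefore $\sigma|_{W\cup C}=\alpha_C$. ∎

**Proof of Theorem 2.** Take $d=3$ and $q$ with $2q/(q+2)>2-\varepsilon$. Let $\Psi$ be a 3CNF on cells with names of length $n^{O(1)}$. Call its disjunctions *constraints*, and assume they can be recognised in polynomial time. Take the predicate system with unit weights and add a third kind of list.

- **(L3)** The lists of the form (L2), except that all $\alpha_j$ equal one assignment that falsifies a constraint of $\Psi$ contained in $W$.

Apply Lemma 2 with a sufficiently large polynomial $B\ge n$, and put $k=m(q+2)$.

*If $\Psi$ is satisfiable, the instance is valid.* For a satisfying $\sigma$, the assignment $F_\sigma$ violates exactly $q$ literals of each (L3) clause. Now use (2) and Lemma 2(b).

*A good default can be decoded.* Suppose $D(f)\le(2-\varepsilon)k$. Then $\mathrm{val}(F_f)<2q$, so Lemma 3 applies to $F_f$. By (L3), no pivotal assignment falsifies a constraint. Hence
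$$\text{for each cell }z,\text{ some satisfying assignment of }\Psi\text{ has }\sigma(z)=\Phi([z\mapsto1]).\tag{3}$$
The bit $\Phi([z\mapsto1])$ is computable in polynomial time from polynomially many values of $f$.

*Completeness.* The Cook–Levin construction reduces every $\mathsf{NEXP}$ language to the satisfiability of such formulas $\Psi$ (see [PY86]). The two preceding facts show that $\mathrm{Gap}_{2-\varepsilon}$ is $\mathsf{NEXP}$-hard. For membership, guess $f$ and check all sequences of length $k+1$ with their witnesses, in time $2^{O(s^2)}$.

*Learners.* Let $\Lambda$ consist of the strings $w=\langle M\rangle10^j$ such that the machine $M$ does not accept $w$ within $4^{|w|}$ steps. Fix a deterministic exponential-time machine for $\Lambda$.

Let $\Psi_n$ describe its computations on all $w\in\{0,1\}^n$, on disjoint sets of cells and with no requirement to accept. This formula is satisfiable, and its constraints are recognisable in polynomial time. Every satisfying assignment gives the output cell $z_w$ the value $\mathbb I\{w\in\Lambda\}$. Let $(\mathcal H_n,k_n)$ be the resulting valid instance.

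Given a learner as in the theorem, let $M$ be the machine that, on input $w$ of length $n$, builds this instance and computes $\Phi([z_w\mapsto1])$ from $f=\hat h_1$. For large $n$, its running time is $n^{O(1)}2^n\le4^n$. By the definition of $\Lambda$, it therefore errs on the length-$n$ string $\langle M\rangle10^j$. By (3), $D(\hat h_1)>(2-\varepsilon)k_n$. Apply Lemma 1(c) with $L=\lfloor(2-\varepsilon)k_n\rfloor+1\le2k_n$. ∎

### B.3 The Algorithm

**Proof of Theorem 3.** Choose $f^\circ$ with $D(f^\circ)\le k$, and put $u=2f^\circ-1$. Since subsequences of eluder sequences are eluder sequences, $f^\circ$ disagrees with at most $k$ of the $2k+1$ labels of each $E\in\mathcal E$. So
$$\langle\chi_E,u\rangle\ge1\qquad\text{for all }E\in\mathcal E.\tag{4}$$

Let $U_r=\sum_E\beta^{-\langle\chi_E,z_r\rangle}$ and $\eta=\ln\beta\in[1/(4K^2),1/(2K^2)]$. By (4),
$$\|G_r\|_1\ge\langle G_r,u\rangle\ge U_r.$$
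We have $|\langle\chi_E,\mathrm{sign}(G_r)\rangle|\le K$, and $e^{-a}\le1-a+a^2$ for $|a|\le1$. Hence
$$U_{r+1}\le U_r-\eta\|G_r\|_1+\eta^2K^2U_r\le\Big(1-\frac1{8K^2}\Big)U_r.$$

As $U_0\le(2|\mathcal X|)^K$, we get $U_R<1$. Thus $\langle\chi_E,z_R\rangle>0$ for every $E\in\mathcal E$, and $f$ agrees with at least one label of $E$. This proves $D(f)\le2k$.

To compute $z_{r+1}(x)$, enumerate the sequences of length $K$. Test membership in $\mathcal E$ by enumerating witnesses, and recompute the needed entries of $z_r$ recursively. All exponents have absolute value at most $KR$, so the sum can be kept exactly, over a common denominator, in polynomially many bits. The recursion has depth $R=s^{O(1)}$, so the total space is polynomial.

Finally, the prediction rule in the proof of Lemma 1(b) uses only values of $f$ and an enumeration of $\mathcal H$. ∎

### B.4 The Lower Bound From Two On

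**Lemma 4.** *A quantified 3CNF of length $n$ can be mapped in polynomial time to a circuit instance that is valid if the formula is false, and has $\mathrm{ExThD}(\mathcal H)\ge2^{n-1}-1$ if it is true.*

*Proof.* Let the formula have $r$ variables. Use a field $\mathbb F$ of size $2^{n'}$, where $n'=2\cdot3^i\in[n,3n]$. It is given by the irreducible polynomial $x^{2\cdot3^i}+x^{3^i}+1$.

We recall the arithmetisation of [Sha92, She92]. Start with the usual polynomial $Q_0$ of the 3CNF, which can be evaluated in polynomial time. Eliminate the quantifiers from the inside out, linearising every variable before each elimination. This gives polynomials $Q_0,\dots,Q_J$ on $\mathbb F^r$ of total degree at most $2n$, with $J=O(n^2)$. The last one, $Q_J$, is the constant truth value. For $j\ge1$,
$$Q_j(a)=\Gamma_j\big(a,\ Q_{j-1}(a^{j,0}),\ Q_{j-1}(a^{j,1})\big).\tag{5}$$
Here $a^{j,b}$ is $a$ with a specified coordinate $i_j$ set to $b$. The function $\Gamma_j(a,y,y')$ is one of $yy'$, $1-(1-y)(1-y')$ and $(1-a_{i_j})y+a_{i_j}y'$.

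The variables of our rule system are the tuples $(\tau,(a_j,y_j)_{j=0}^J)$ with $\tau\in\mathbb F\setminus\{0,1\}$, $a_j\in\mathbb F^r$ and $y_j\in\mathbb F$. All weights are 1.

A *transcript of type $b\in\{0,1\}$* consists of curves $\gamma_j:\mathbb F\to\mathbb F^r$ of degree at most 2 and univariate polynomials $\pi_j$ of degree at most $4n$, for $0\le j\le J$. We require $\pi_J=1$. At each level $j\not\equiv b\pmod2$, we require that $\gamma_j$ and $\pi_j$ be constants $a$ and $y$ that pass the following check.

- If $j=0$, then $y=Q_0(a)$.
- If $j\ge1$, then $\gamma_{j-1}(0)=a^{j,0}$, $\gamma_{j-1}(1)=a^{j,1}$ and $y=\Gamma_j(a,\pi_{j-1}(0),\pi_{j-1}(1))$.

Each transcript of type $b$ gives the clause
$$\{(v_\tau,b):\tau\in\mathbb F\setminus\{0,1\}\},\qquad v_\tau=\big(\tau,(\gamma_j(\tau),\pi_j(\tau))_j\big).$$
Transcripts have polynomial length. Their checks, and membership in their clauses, take polynomial time. Apply Lemma 2 with a sufficiently large polynomial $B\ge4n$, and put $k=m(4n+1)$.

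*Suppose the formula is false.* Let $F$ assign to each variable the parity of the least $j$ with $y_j\ne Q_j(a_j)$, or 0 if there is none.

Fix a transcript of type $b$, and let $j$ be least with $\pi_j\ne Q_j\circ\gamma_j$ as polynomials. Such a $j$ exists because $\pi_J=1$ and $Q_J=0$. If $j\not\equiv b$, the check at level $j$, together with (5) and minimality, would give $\pi_j=Q_j\circ\gamma_j$. Hence $j\equiv b$.

The two polynomials agree at no more than $4n$ points. For every other $\tau$ we have $F(v_\tau)=b$. So $F$ violates at most $4n$ literals per clause, and the instance is valid.

*Suppose the formula is true.* Sample a transcript of type $b$ as follows. Choose the constant curves at levels $j\not\equiv b$ independently and uniformly. Choose every other curve independently and uniformly, subject to the two values prescribed by level $j+1$ if that level exists. Put $\pi_j=Q_j\circ\gamma_j$. All requirements hold.

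A random curve of degree at most 2 with prescribed values at 0 and 1 is uniform at every other $\tau$. So the points $\gamma_0(\tau),\dots,\gamma_J(\tau)$ are independent and uniform. For uniform $\tau\notin\{0,1\}$, the distribution of $v_\tau$ therefore does not depend on $b$.

Given any $F$, choose $b$ with $\Pr[F(v_\tau)\ne b]\ge1/2$. Then $F$ violates at least $(|\mathbb F|-2)/2$ literals of some clause of type $b$. Lemma 2(a) finishes the proof. ∎

**Proof of Theorem 4.** Lemma 4 gives $\mathsf{PSPACE}$-hardness of $\mathrm{Gap}_c$, since $\mathsf{PSPACE}$ is closed under complement. For membership when $c\ge2$, accept exactly if the output of Algorithm 1 satisfies $D(f)\le2k$. This can be tested in polynomial space.

Theorem 3 shows that statement 1 implies statement 2, which implies statement 3.

Assume statement 3, with mistake bound $s^p$ for an integer $p$. Theorem 1 gives $\mathsf P=\mathsf{NP}$. Run the learner on the instance from Lemma 4. If the formula is false, then $D(\hat h_1)\le s^p$ by Lemma 1(c). If it is true and $n$ is large, every $f$ has $D(f)>s^p$.

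So the formula is true exactly when some eluder sequence of length $s^p+1$ opposes $\hat h_1$. This sequence and its witnesses can be checked in polynomial time. Hence $\mathsf{PSPACE}=\mathsf{NP}=\mathsf P$. ∎

### B.5 Explicit Tables

**Proof of Theorem 5.**

*Membership.* Validity says that there is an $f$ opposed by no eluder sequence of length $k+1$. This is a $\Sigma_2^p$ statement.

If $\mathrm{ExThD}(\mathcal H)>2k$, no $z\in\mathbb R^{\mathcal X}$ satisfies $\langle\chi_E,z\rangle>0$ for all $E\in\mathcal E$, because its signs would give an $f$ with $D(f)\le2k$. By separation and Carathéodory's theorem, zero is a convex combination of at most $|\mathcal X|+1$ vectors $\chi_E$. These sequences and their witnesses form a certificate checkable by linear programming. By (4), no valid instance has such a certificate. Thus $\mathrm{Gap}_c\in\mathsf{coNP}$ for $c\ge2$.

*Hardness for $c<2$.* By [HRT07], for some constant $\delta>0$ it is $\Sigma_2^p$-hard to distinguish the following cases for a 3CNF $\psi(\sigma,\zeta)$.

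- **Yes:** for some $\sigma$, every $\zeta$ satisfies at most a $1-\delta$ fraction of the constraints.
- **No:** for every $\sigma$, some $\zeta$ satisfies all the constraints.

Choose $q$ with $2q/(q+2)>c$, and a multiple $d$ of 3 with $(1-\delta)^{d/3}\le1/q$. Let $T_1,\dots,T_N$ list the conjunctions of all ordered $(d/3)$-tuples of constraints, each repeated $q$ times. Each test reads at most $d$ variables. In the yes case, at most $N/q$ tests pass for the promised $\sigma$ and any $\zeta$.

Take the predicate system (L1)–(L2) on the cells of $\sigma$, with weight $N/q$ on every literal.

A *view* is a tuple $\kappa=(j,\xi,P,P')$, where $\xi$ assigns the $\zeta$-variables of $T_j$ and, for all $\sigma$,
$$P(\sigma)=1\text{ and }P'(\sigma)=0\quad\text{imply}\quad T_j(\sigma,\xi)=1.$$
Two views are *compatible* if they are equal, or if they have different indices $j$ and consistent assignments $\xi$. For each view add variables $\kappa^+$ and $\kappa^-$, with $\omega(\kappa^\pm,1)=N$ and $\omega(\kappa^\pm,0)=1$. Also add:

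- *Link clauses:* $(\kappa^+,1)$ with any $q$ copies of $(P,0)$, and $(\kappa^-,1)$ with any $q$ copies of $(P',1)$.
- *View rules:* for each head $\kappa^\pm$, the rule assigning 0 to both variables of every view compatible with $\kappa$.

The system has polynomial size, and every clause has total weight $2N$. Apply Lemma 2 with a polynomial $B$ that also exceeds the number of variables. Put $k=mN(q+2)/q$.

In the yes case, extend $F_\sigma$ by $F(\kappa^+)=P(\sigma)$ and $F(\kappa^-)=1-P'(\sigma)$. This violates weight exactly $N$ in each link clause. By (2), it violates weight at most $N+N/q$ in the other clauses. These bounds cover every attack whose last rule comes from a clause.

An attack ending in a view rule uses only literals $(\kappa^\pm,0)$. These occur in no clause, so all its rules are view rules, and its views are pairwise compatible. They have distinct test indices, and their assignments $\xi$ extend to a single $\zeta$. If both variables of a view occur, its test passes on $(\sigma,\zeta)$. The value is again at most $N+N/q$. By Lemma 2(b), the instance is valid.

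In the no case, suppose some $F$ has $\mathrm{val}(F)<2N$. Lemma 3 supplies an assignment $\sigma$. Choose $\zeta$ so that all tests pass on $(\sigma,\zeta)$.

For each $j$, take a window $W$ that contains the $\sigma$-cells of $T_j$ and has $\sigma|_W$ pivotal, as witnessed by $P,P'$. Together with $j$ and the restriction of $\zeta$, these predicates form a view $\kappa_j$. Since $\Phi(P)=1$ and $\Phi(P')=0$, the link clauses force $F(\kappa_j^+)=F(\kappa_j^-)=1$.

These $N$ views are pairwise compatible, so their variables give an attack of value $2N$, a contradiction. By Lemma 2(a), $\mathrm{ExThD}(\mathcal H)\ge2Nm>ck$.

*Hardness for every constant $c$, and learners.* By [FGL+96, ALM+98], a formula can be mapped in polynomial time to a graph and an integer $J$ with the following property. The graph has a $J$-clique if the formula is satisfiable, and no clique larger than $J/(3c)$ otherwise.

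Apply this to $\varphi_0,\varphi_1$, obtaining $G_0,G_1$. By replacing vertices with cliques, we may assume that both graphs have the same $J\ge3c$.

Take variables $V(G_0)\times V(G_1)$ with unit weights. For each bit $b$ and variable $v=(v_0,v_1)$, add a rule with head $v$. It assigns $b$ to $v$ and to every $u$ such that $u_b$ is adjacent to $v_b$ in $G_b$. Every attack uses a single bit $b$, and its variables project injectively onto a clique of $G_b$. Apply Lemma 2 as before, and put $k=m(\lfloor J/(3c)\rfloor+1)$, so that $ck<mJ$.

Call a set $\{u:u_b=v_b\}$ a *$b$-line*. We have three facts.

1. If $\varphi_{1-b}$ is unsatisfiable, then $F\equiv b$ has value at most $J/(3c)$, so the instance is valid.
2. If $\varphi_b$ is satisfiable and $\mathrm{val}(F)<J$, then $F$ equals $b$ on an entire $b$-line. Otherwise, choosing a variable of value $1-b$ above each vertex of a $J$-clique would give an attack of value $J$.
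3. The conclusion of fact 2 cannot hold for both bits, since every 0-line meets every 1-line.

With $\varphi_0=\varphi_1$, an unsatisfiable formula gives a valid instance, and a satisfiable one gives $\mathrm{ExThD}(\mathcal H)\ge mJ>ck$. Hence $\mathrm{Gap}_c$ is $\mathsf{coNP}$-hard.

Now suppose a polynomial-time learner makes at most $ck$ mistakes on valid instances. If only $\varphi_b$ is satisfiable, the instance is valid, so $\mathrm{val}(F_{\hat h_1})<J$. Facts 2 and 3 then identify $b$. This is a selector as in Appendix A, and $\mathsf P=\mathsf{NP}$ follows.

Conversely, if $\mathsf P=\mathsf{NP}$, then $\Sigma_2^p=\mathsf P$. An $f$ with $D(f)\le k$ can then be found one bit at a time, and the closure algorithm with this default runs in polynomial time on a table. ∎
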